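# An Ohm's Law for Gamma-Band Synchrony in Noisy Network Models of Primary Visual Cortex

Claude

*Autonomous unpublished manuscript*

## Abstract

An exact limit is derived on how precisely two sites in a model cortex can be synchronized. The models are finite stationary networks of columns that receive independent external inputs and communicate through noisy, delayed links. They may be stable and linear, or arbitrarily nonlinear with finite memory and bounded Lipschitz outputs. Each link is assigned a conductance, equal to the mean square slope of its signal relative to its noise. The precision with which the cross-correlation of two sites fixes their time lag is shown never to exceed the effective conductance between them. For white-noise links whose conductance may be divided freely between the two directions, a linear network approaches this limit on any connected graph, for all pairs at once, by oscillating at a prescribed gamma frequency with vanishing lag. In linear networks, long-range synchrony requires sustained oscillation. With bounded nearest-neighbor conductances, the shortest ringing time that allows a fixed gamma-band correlation at distance $d$ is of order $d$ on a chain, and lies between orders $\log d$ and $(\log d)^{11}$ along an axis of the square lattice.

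***Keywords:*** gamma oscillation; zero-lag correlation; neural fields; effective resistance

## 1 Introduction

The primary visual cortex (V1) is a sheet of columns, each tuned to edges of a particular orientation. Columns of similar orientation preference (OP) are joined by patchy lateral connections, which reach furthest along the preferred axis (Bosking et al., 1997). When a light bar drives several such columns, their cross-correlations oscillate in the gamma band (30–70 Hz) and peak near zero lag, at separations of up to about 7 mm (Gray et al., 1989; Engel et al., 1990). This synchrony has been proposed as the means by which parts of an object are bound together. König et al. (1995) added that nearby cells can synchronize with or without oscillating, whereas distant cells almost always oscillate when they synchronize.

Robinson (2006, 2007) modeled these correlations by linear neural field theory (NFT) in one dimension. Liu et al. (2018) extended the calculation to a two-dimensional pinwheel lattice with OP-dependent propagators, and obtained the frequency, decay time, and range of the correlations. Other studies give particular circuits that synchronize despite delays (Ermentrout and Kopell, 1998). These calculations do not say how much synchrony a given set of lateral connections can support, whether range and decay time constrain each other, or what the second dimension contributes.

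Related limits are known in simpler settings. Elias (1967) studied static, acyclic networks of linear Gaussian relays, in which weak noise accumulates like electrical resistance. Effective resistance also gives the error in estimating fixed clock offsets from prescribed independent pairwise measurements (Karp et al., 2004; Barooah and Hespanha, 2007). Feinerman and Korman (2015) bounded clock synchronization by Fisher information, and Hunt et al. (2010) treated linear diffusive coupling with delays. The cortex, however, is recurrent and nonlinear, and generates the signals by which it is timed. Nonlinear relays can regenerate a message over any distance, so it is not evident that a resistance law survives.

In this paper we prove that it does, with an exact constant, for finite stationary networks with independent inputs and noisy delayed links. Section 2 defines the two classes treated: stable linear networks, and nonlinear networks with finite memory and bounded Lipschitz outputs. Section 3 proves the limit for both. Section 4 shows that, for white-noise links, a suitably designed gamma resonance approaches it. Section 5 evaluates the limit for patchy connections with an arbitrary OP map, and Sec. 6 relates range to decay time in linear networks. Experiments are discussed in Sec. 7, and the results are summarized in Sec. 8.

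## 2 Theory

### 2.1 Columns and Links

A network has finitely many columns, with at most one link in each direction between any two. Along a link $e$ from $x$ to $y$, column $x$ sends a real signal $u_e(t)$, and $y$ receives

$$dY_e(t)=u_e(t-\tau_e)\,dt+dW_e(t). \tag{1}$$

Here $\tau_e>0$ is the conduction delay and $W_e$ is a standard Brownian motion. Column $x$ also has a private input $\Xi_x$ with stationary independent increments, which supplies its stimulus fluctuations and internal noise. All the $W_e$ and $\Xi_x$ are independent.

The *inputs* of a column are $\Xi_x$ and the $Y_e$ that it receives. Its outputs $u_e$ and its recorded activity $\Phi_x$ are causal, time-invariant functions of the increments of these inputs. We consider two classes.

**Linear networks.** The $\Xi_x$ are standard Brownian motions, possibly vector-valued, and each column applies linear filters. The filters and the closed-loop transfer functions are stable, meaning bounded and analytic for $\operatorname{Im}\omega>0$. The variances of $\Phi_x$, $u_e$, and $\dot u_e$ are finite.

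**Finite-memory networks.** Each column applies arbitrary bounded measurable functions of its input increments during the last $D$ time units, for some finite $D$. Each $u_e$ is Lipschitz in time, uniformly over inputs, as is any bounded signal passed through a smooth synaptic filter of finite duration. In this class a link may carry spikes instead of obeying Eq. (1). Then $Y_e$ is a point process, generated from independent Poisson noise $W_e$, whose rate $u_e(t-\tau_e)$ is bounded below by a positive constant.

Angle brackets denote averages in the stationary state, and means are subtracted from the $\Phi_x$.

### 2.2 Conductance and Resistance

The *conductance* of a link is

$$c_e=\langle \dot u_e^2\rangle\quad\text{(white noise)},\qquad c_e=\langle \dot u_e^2/u_e\rangle\quad\text{(spikes)}. \tag{2}$$

Let $c_{xy}$ be the sum over the two directions between $x$ and $y$. The effective resistance $R_{ab}$ between columns $a\ne b$ is defined by

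$$\frac1{R_{ab}}=\min_{h_a=1,\ h_b=0}\mathcal E(h),\qquad \mathcal E(h)=\sum_{\{x,y\}}c_{xy}(h_x-h_y)^2 . \tag{3}$$

A minimizer can be taken with $0\le h\le1$. On a connected graph with weighted Laplacian $\mathcal L$, one has $R_{ab}=v^{T}\mathcal L^{-1}v$, where $v=\mathbf 1_a-\mathbf 1_b$ and the inverse acts on vectors of zero sum (Lyons and Peres, 2016, Ch. 2).

### 2.3 Relation to Neural Field Theory

A linear neural field sampled at columns has the form

$$Q_y=L*\Big[\sum_x w_{yx}Q_x(\cdot-\tau_{yx})+\sigma\xi_y+\text{stimulus}\Big],$$

where $L$ is the second-order synaptodendritic filter and the patchy propagator sets the weights $w_{yx}$. Liu et al. (2018) drive the field at two points with independent inputs. We also require independent white background noise $\sigma\xi_y$ at every column.

Split this noise among the incoming links, with intensities $\sigma^2|w_{yx}|/w_y$, where $w_y=\sum_{x\ne y}|w_{yx}|$. After rescaling, each link obeys Eq. (1), with

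$$c_e=|w_{yx}|\,w_y\,\langle\dot Q_x^2\rangle/\sigma^2 . \tag{4}$$

Thus a stable field is a linear network in our sense, whatever its OP map.

## 3 Correlation Functions

The two-point correlation function is $C_{ab}(\tau)=\langle\Phi_a(t+\tau)\Phi_b(t)\rangle$. To locate its peak, an observer weights the measured correlogram by a real $k\in C_c^\infty(\mathbb R)$ and forms

$$f_T=\frac1T\int_0^T\!dt\int d\tau\,k(\tau)\Phi_a(t+\tau)\Phi_b(t),\qquad V(k)=\lim_{T\to\infty}T\operatorname{Var}f_T . \tag{5}$$

Advancing $\Phi_a$ by a small time $s$ changes the mean of $f_T$ by $-s\int k'C_{ab}\,d\tau+O(s^2)$. We define the *timing precision* $J_{ab}\in[0,\infty]$ as the least constant such that

$$\Big(\int k'C_{ab}\,d\tau\Big)^2\le J_{ab}\,V(k)\quad\text{for all }k. \tag{6}$$

A long recording of duration $T$ then resolves lags of size $(J_{ab}T)^{-1/2}$.

**Theorem 1.** *In every linear or finite-memory network, and for all $a\ne b$,*

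$$J_{ab}\le 1/R_{ab}. \tag{7}$$

The bound does not involve the delays, the memory $D$, or the computations performed by the columns. Its proof applies a symmetry in a position-dependent way, as in Mermin and Wagner (1966). Here the symmetry is time translation.

### 3.1 Linear Networks

Write $C_{ab}(\tau)=\int S_{ab}(\omega)e^{-i\omega\tau}d\omega/2\pi$. The coherency is $\rho=S_{ab}/\sqrt{S_{aa}S_{bb}}$, taken as zero where the denominator vanishes. The next formula is familiar from delay estimation (Knapp and Carter, 1976).

**Lemma 1.** *In a linear network,*

$$J_{ab}=\int\frac{\omega^2|\rho|^2}{1-|\rho|^2}\,\frac{d\omega}{2\pi}. \tag{8}$$

*Proof.* The signals are Gaussian, with bounded integrable spectra. Put $\hat k=\int ke^{-i\omega\tau}d\tau$ and $\hat k\sqrt{S_{aa}S_{bb}}\,e^{i\arg\rho}=p_1+ip_2$. The formulas of Wick and Parseval give

$$V(k)=\int\big[(1+|\rho|^2)p_1^2+(1-|\rho|^2)p_2^2\big]\frac{d\omega}{2\pi},\qquad \int k'C_{ab}\,d\tau=-\int\omega|\rho|p_2\,\frac{d\omega}{2\pi}.$$

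By the Cauchy–Schwarz inequality, $J_{ab}$ is at most the integral in Eq. (8).

Conversely, take $p_1=0$ and $p_2=\omega|\rho|/(1-|\rho|^2+\delta)$ where $|\omega|\le1/\delta$ and $S_{aa}S_{bb}\ge\delta$, with $\hat k=0$ elsewhere. This defines a real $k$ in the Sobolev space $H^1$. Both expressions above are continuous on $H^1$, in which $C_c^\infty$ is dense. Hence $J_{ab}$ is at least the integral of $\omega^2|\rho|^2/[2\pi(1-|\rho|^2+\delta)]$ over that set. Let $\delta\to0$. ∎

*Proof of Theorem 1 for linear networks.* At frequency $\omega$, collect all the inputs in a vector $Z$ and the corresponding unit white noises in a vector $n$. Then

$$AZ=n,\qquad A=I-M.$$

The row of $M$ for a link $e$ from $x$ to $y$ produces the delayed signal $u_e$, and involves only inputs of $x$. The rows for private inputs vanish.

Let $h$ minimize Eq. (3), and let $H$ be the diagonal matrix equal to $h_x$ on the inputs of $x$. Set

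$$N=AHA^{-1}-H=(HM-MH)A^{-1}.$$

Row $e$ of $N$ is $h_y-h_x$ times the transfer function from $n$ to the delayed $u_e$. In the Hilbert–Schmidt norm, therefore,

$$\int\omega^2\|N\|^2\frac{d\omega}{2\pi}=\mathcal E(h). \tag{9}$$

Each entry of $\omega N$ is the Fourier transform of a square-integrable function supported on $t\ge0$. The convolution of two such functions vanishes at $t=0$, so

$$\int\omega^2\operatorname{tr}(N^2)\,d\omega=0. \tag{10}$$

Write $\Phi_a=\alpha n$ and $\Phi_b=\beta n$ with row vectors $\alpha,\beta$. Since $\Phi_a$ uses only inputs of $a$, we have $\alpha=fA^{-1}$ with $fH=f$. Thus $\alpha(N+H)=\alpha$, and likewise $\beta(N+H)=0$.

Where both vectors are nonzero, normalize them so that $\alpha\beta^*=\rho$. The skew-Hermitian matrix $E=N-N^*=(N+H)-(N+H)^*$ then satisfies

$$\alpha E\alpha^*=0,\qquad \alpha E\beta^*=\rho .$$

These relations exclude $|\rho|=1$. Write $\beta=\bar\rho\alpha+\sqrt{1-|\rho|^2}\,\beta'$, with $\beta'$ a unit vector orthogonal to $\alpha$. Then $|\alpha E\beta'^*|^2=|\rho|^2/(1-|\rho|^2)$, and $\beta'E\alpha^*$ has the same modulus. Consequently

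$$\frac{|\rho|^2}{1-|\rho|^2}\le\tfrac12\|E\|^2=\|N\|^2-\operatorname{Re}\operatorname{tr}(N^2).$$

This also holds where $\alpha$ or $\beta$ vanishes. Multiply by $\omega^2$, integrate, and use Eqs (8)–(10). ∎

### 3.2 Finite-Memory Networks

This part combines two known devices: shifting the clock of a node is equivalent to changing its delays (Lücken et al., 2013), and a response is bounded by a fluctuation through the Cramér–Rao argument (see Dechant and Sasa, 2020).

*Proof of Theorem 1 for finite-memory networks.* Let $h\in[0,1]$ minimize Eq. (3), and let $0\le s<\frac12\min(1,\min_e\tau_e)$. The *$s$-network* has the same columns as the original, with delay $\tau_e+s(h_x-h_y)$ on the link from $x$ to $y$.

*Step 1: forgetting.* The input increments on successive blocks of length $D+\max_e\tau_e+1$ form a Markov chain. As reference law for one block, take all inputs independent, with each $Y_e$ a Brownian motion or a unit-rate Poisson process.

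By Girsanov's formula and the bounds on $u_e$, each transition has a density $p$ with $\int p^{-1}\le K$. The constant $K$ is independent of $s$ and of the previous block. For two such densities, the Cauchy–Schwarz inequality gives

$$\int\min(p,p')\ge\Big[\int\max(p^{-1},p'^{-1})\Big]^{-1}\ge\frac1{2K}.$$

Each $s$-network therefore has a unique stationary state, and approaches it exponentially in total variation, uniformly in $s$ and in the initial history. In particular, the stationary state is ergodic and $V(k)$ exists and is finite.

*Step 2: shifting clocks.* In the original stationary state, advance all the inputs, outputs, and incoming noises of each column $x$ by $sh_x$. The shifted signals satisfy the equations of the $s$-network.

Since $s<\min_e\tau_e$, all drifts and rates needed up to shifted time $t$ are determined by the original history up to $t$. Later increments of the shifted noises are thus independent of the shifted past. The shifted process is therefore the stationary state of the $s$-network. In that state, $f_T$ has mean

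$$m(s)=\int k(\tau-s)C_{ab}(\tau)\,d\tau.$$

Now start the $s$-network at time 0 from the original stationary history. By Step 1, the mean of $f_T$ is then $m(s)+O(1/T)$.

*Step 3: comparing the laws.* Let $\Lambda$ be the likelihood ratio of this last process to the original one, up to the latest time $T+O(1)$ used in $f_T$. Put

$$\Delta_e(t)=u_e\big(t-\tau_e-s(h_x-h_y)\big)-u_e(t-\tau_e),\qquad \Gamma=\sum_e\int\frac{\Delta_e^2}{\nu_e}\,dt,$$

where $\nu_e=1$ for white noise and $\nu_e=u_e(t-\tau_e)$ for spikes. Girsanov's formula gives

$$\Lambda^2=\Lambda_2\,e^{\Gamma}. \tag{11}$$

Here $\Lambda_2$ is the likelihood ratio obtained by changing each drift $u$ to $u+2\Delta$ and each rate $u$ to $(u+\Delta)^2/u$. In particular, $\langle\Lambda_2\rangle=1$.

Take $s=\epsilon/\sqrt T$ and let $T\to\infty$. The Lipschitz condition keeps $\Gamma$ uniformly bounded. Applying Eq. (11) to $\Lambda_2$ shows in the same way that $\langle\Lambda_2^2\rangle$ stays bounded.

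By stationarity and dominated convergence, $\Delta_e(t)/s\to-(h_x-h_y)\dot u_e(t-\tau_e)$ in mean square. The ergodic theorem then gives $\Gamma\to\epsilon^2\mathcal E(h)$ in probability. It follows that $\langle\Lambda^2\rangle\to e^{\epsilon^2\mathcal E(h)}$. Finally,

$$\big[m(s)-m(0)+O(1/T)\big]^2=\operatorname{Cov}(f_T,\Lambda)^2\le\operatorname{Var}(f_T)\,\big(\langle\Lambda^2\rangle-1\big).$$

Multiplying by $T$ and passing to the limit yields $\epsilon^2m'(0)^2\le V(k)\big(e^{\epsilon^2\mathcal E(h)}-1\big)$. Divide by $\epsilon^2$ and let $\epsilon\to0$. ∎

## 4 Optimal Gamma Resonance

Theorem 1 has the best possible constant on every graph, and a single network approaches it for all pairs of sites.

**Theorem 2.** *Take a finite connected graph with a budget $\bar c_{xy}>0$ on each edge and any positive delay in each direction. Let $\bar R_{ab}$ be the effective resistances of the budgets. For every $\Omega>0$ and $0<\delta<1$, there is a linear network on this graph, with $c_{xy}\le\bar c_{xy}$, such that for all $a\ne b$*

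$$J_{ab}\ge\frac{1-\delta}{\bar R_{ab}},\qquad \big|\Omega^2C_{ab}(\tau)-\cos\Omega\tau\big|\le\delta\quad\text{for }|\tau|\le1/\delta .$$

One direction of each edge will carry the oscillation, while the other returns an amplified mismatch. Error feedback of this kind is familiar from communication with feedback (Elias, 1967) and from predictive coding (Rao and Ballard, 1999).

*Proof.* *Step 1: construction.* Choose a multiple $\tau_0$ of $2\pi/\Omega$ that exceeds all the delays, and set

$$B(\omega)=\Big(\frac{-i\eta\omega}{\Omega^2-\omega^2-i\eta\omega}\Big)^2,\qquad \zeta=e^{i\omega\tau_0}B,\qquad g=\eta^{-1/4}.$$

All estimates below refer to $\eta\to0$ with the other data fixed. We have $|\zeta|\le1$ in the upper half plane, $\zeta(\pm\Omega)=1$, and $\int(1+\omega^2)|\zeta|^2d\omega=O(\eta)$. The real frequencies with $|\zeta|\ge\frac12$ lie within $O(\eta)$ of $\pm\Omega$.

To *send* a signal, a column filters it by $B$ and waits $\tau_0-\tau_e$. The receiver obtains $\zeta$ times the signal, plus unit white noise.

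Orient each edge $e$ arbitrarily, from $x$ to $y$. Put

$$w_e^2=(1-\delta/2)\bar c_{xy},\qquad (\nabla\Phi)_e=w_e(\Phi_y-\Phi_x),\qquad \mathcal L=\nabla^T\nabla .$$

Column $x$ sends $w_e\Phi_x$. Column $y$ subtracts $\zeta w_e\Phi_y$ from what it receives, obtaining the mismatch $z_e=n_e-\zeta(\nabla\Phi)_e$. It sends back $gz_e$, from which $x$ obtains $\zeta z_e+n_e'/g$.

Fix $\mu>0$ with $\mu\|\mathcal L\|\le\frac12$, and let $0<\epsilon\le\frac12$. Each column sets

$$\Phi_x=(1-\epsilon)\zeta^3\Phi_x+\mu\zeta\Big[\sum_{e\text{ into }x}w_e\zeta z_e-\sum_{e\text{ out of }x}w_e\big(\zeta z_e+n'_e/g\big)\Big].$$

With $(Pn')_x=\sum_{e\text{ out of }x}w_en_e'$, these equations read

$$\big[1-\zeta^3(1-\epsilon-\mu\mathcal L)\big]\Phi=\mu\zeta^2\nabla^Tn-\frac{\mu}{g}\,\zeta Pn'. \tag{12}$$

The eigenvalues of $1-\epsilon-\mu\mathcal L$ lie in $[0,1-\epsilon]$. So does each column's own feedback gain, $1-\epsilon-\mu\sum_{e\text{ into }x}w_e^2$. The columns and the network are therefore stable.

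*Step 2: conductances.* The average $\bar\Phi$ over columns has spectrum

$$\bar S=\frac{\kappa|\zeta|^2}{g^2\,|1-(1-\epsilon)\zeta^3|^2}, \tag{13}$$

with a constant $\kappa>0$. Since $\mathcal L$ is positive definite on vectors of zero sum, each $\Phi_x-\bar\Phi$ has spectrum $O(|\zeta|^2)$, uniformly in $\epsilon$.

The integral $\int\omega^2\bar S\,d\omega/2\pi$ is continuous in $\epsilon$ and is $O(\eta)$ at $\epsilon=\frac12$. It diverges as $\epsilon\to0$, because $1-\zeta^3$ is smooth and vanishes at $\Omega$. Choose $\epsilon$ so that it equals 1.

The forward conductance is then at most $w_e^2[1+o(1)]$. The spectrum of $z_e$ is uniformly bounded, so the backward conductance is $O(g^2\eta)=o(1)$. The budgets hold for small $\eta$.

*Step 3: precision.* Let $U=\{\omega:\bar S\ge g\}$. Outside $U$, frequencies with $|\zeta|\ge\frac12$ contribute $O(g\eta)$ to $\int(1+\omega^2)\bar S\,d\omega$, and the others contribute $O(\eta)$. Hence

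$$\int_U\omega^2\bar S\,\frac{d\omega}{2\pi}\to1. \tag{14}$$

On $U$, Eq. (13) gives $|1-(1-\epsilon)\zeta^3|^2\le\kappa/g^3$. Thus $\epsilon\to0$, and $\zeta^3\to1$ uniformly on $U$. By Eq. (12), the spectrum $S_-$ of $\Phi_a-\Phi_b$ converges uniformly on $U$ to

$$\|\nabla\mathcal L^{-1}v\|^2=v^T\mathcal L^{-1}v=\frac{\bar R_{ab}}{1-\delta/2}.$$

Also $S_{aa}=[1+o(1)]\bar S$ on $U$. Since $(1-|\rho|^2)S_{aa}$ is the least spectrum of $\Phi_a-\lambda\Phi_b$ over complex $\lambda$, it is at most $S_-$. Therefore, on $U$,

$$\frac{|\rho|^2}{1-|\rho|^2}\ge\frac{S_{aa}}{S_-}-1=[1+o(1)]\,\frac{(1-\delta/2)\bar S}{\bar R_{ab}} .$$

Equations (8) and (14) give the first assertion.

Finally, the variances of $\Phi_x-\bar\Phi$ tend to zero. The measure $\bar S\,d\omega/2\pi$ concentrates at $\pm\Omega$, with total mass tending to $\Omega^{-2}$. This gives the second assertion. ∎

## 5 Patchy Propagation

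To apply Theorem 1 to V1, place the columns at positions $\mathbf r_x$ in the plane and write $d=|\mathbf r_a-\mathbf r_b|$. The following standard estimates need no periodicity.

**Lemma 2.** *Suppose each unit disk contains at most $n_0$ columns, and $\sum_yc_{xy}|\mathbf r_x-\mathbf r_y|^2\le m_0$ for every $x$. There is an absolute constant $K$ such that, for $d\ge2$,*

$$R_{ab}\ge\frac{\log d}{Kn_0m_0}.$$

*If all the columns lie in a strip of width $w\ge1$, then also $R_{ab}\ge d/(Kn_0m_0w)$.*

*Proof.* Put $\mathbf r_a=0$ and $\ell_x=\max(1,|\mathbf r_x|)$. In Eq. (3), take $h_x=\max(0,1-\log\ell_x/\log d)$, and assign each edge to an endpoint $x$ nearest the origin. Then $|h_x-h_y|\le|\mathbf r_x-\mathbf r_y|/(\ell_x\log d)$, and the difference vanishes if $\ell_x\ge d$. Hence

$$\mathcal E(h)\le\frac{m_0}{(\log d)^2}\sum_{\ell_x<d}\ell_x^{-2}\le\frac{Kn_0m_0}{\log d}.$$

In a strip, take $h_x=\max(0,1-|\mathbf r_x|/d)$. At most $Kn_0wd$ columns contribute, each by at most $m_0/d^2$. ∎

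The propagator of Liu et al. (2018) is bounded by a fixed Gaussian in distance, whichever way its long axis points. By Eq. (4), Lemma 2 therefore applies to every OP map, provided that the column density, the gains, and $\langle\dot Q_x^2\rangle/\sigma^2$ are bounded. Timing precision is then $O(1/\log d)$ on the sheet. It is $O(1/d)$ if only a band of fixed width along a stimulus bar takes part.

## 6 Spatiotemporal Properties of the Correlation Function

In this section all networks are linear. Fix a gamma band $0<\omega_1\le|\omega|\le\omega_2$, with $\omega_1<\omega_2$. Let $C^\gamma_{ab}$ be the correlation function obtained by restricting $S_{ab}$ to this band. For sites with nonzero gamma power, define

$$r_{ab}(\tau)=\frac{C^\gamma_{ab}(\tau)}{\sqrt{C^\gamma_{aa}(0)C^\gamma_{bb}(0)}},\qquad t_a=\int r_{aa}(\tau)^2\,d\tau .$$

The *ringing time* $t_a$ measures how long the gamma autocorrelation oscillates before decaying.

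**Theorem 3.** *(a) In every linear network,*

$$\sqrt{t_at_b}\ \ge\ \omega_1^2\,R_{ab}\,\sup_\tau r_{ab}(\tau)^2 , \tag{15}$$

*and $r_{ab}\equiv0$ if $R_{ab}=\infty$.*

*(b) Fix $0<r<1$, $c>0$, and any positive delays on $\mathbb Z$ or $\mathbb Z^2$. Let $a,b$ be $d\ge3$ steps apart along an axis. Let $t_*(d)$ be the infimum of $\sqrt{t_at_b}$ over finite linear networks with nearest-neighbor links, $c_{xy}\le c$, and $r_{ab}(0)\ge r$. Then*

$$K^{-1}d\le t_*(d)\le Kd\quad\text{on }\mathbb Z,$$

$$K^{-1}\log d\le t_*(d)\le K(\log d)^{11}\quad\text{on }\mathbb Z^2,$$

*where $K$ depends only on $r,c,\omega_1,\omega_2$.*

### 6.1 Lower Bounds

Hölder's inequality, applied to $|S_{ab}|=|\rho|\sqrt{S_{aa}S_{bb}}$, and Parseval's formula give

$$r_{ab}(\tau)^2\le\sqrt{t_at_b}\int_{\rm band}|\rho|^2\,\frac{d\omega}{2\pi}.$$

By Theorem 1 and Lemma 1, the integral is at most $1/(\omega_1^2R_{ab})$. This proves (a). Lemma 2 then gives both lower bounds in (b).

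### 6.2 Relay Schemes and the Chain

A *static scheme* starts with a centered Gaussian source value at one column and makes finitely many transmissions, using each link at most once. Each transmission sends a real linear combination of values already held by the sender, and adds independent Gaussian noise of variance 1.

**Lemma 3.** *Suppose a static scheme sends only values of variance at most $Q\ge1$, and produces values at $a$ and $b$ with correlation coefficient greater than $r$. Then $t_*(d)=O(Q)$.*

*Proof.* Put $\eta=\min\{\omega_2-\omega_1,\ c/(Q\omega_2^2)\}$. Choose a real causal filter $B$ with $|B|=1$ for $\omega_1\le|\omega|\le\omega_1+\eta$, and $|B|=\delta/(1+\omega^2)$ elsewhere. It exists by the Paley–Wiener criterion, since this modulus is even, bounded, and square integrable, and $\log|B|/(1+\omega^2)$ is integrable. Define $\zeta=e^{i\omega\tau_0}B$ and sending as in Sec. 4.

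Replace the source by white noise of intensity equal to its variance, and give it index 0. Number the transmissions $1,\dots,I$ in order. When the signal of index $j$ is used in transmission $i$, multiply it by $\zeta^{i-1-j}$ before sending. When it is used in $\Phi_a$ or $\Phi_b$, multiply it by $\zeta^{I+1-j}$. The network is acyclic, and hence stable.

Noise $j$ now enters received signal $i$ with its static coefficient times $\zeta^{i-j}$. In the passband, $S_{aa}$, $S_{bb}$, and $S_{ab}$ therefore equal the static covariances. Elsewhere their contributions vanish as $\delta\to0$.

Each link has conductance at most $Q[\omega_2^2\eta/\pi+O(\delta^2)]$, which is below $c/2$ for small $\delta$. Also $r_{ab}(0)$ tends to the static correlation coefficient, and $t_a,t_b\to\pi/\eta=O(Q)$. ∎

On the chain, place a source of variance $Fd$ between $a$ and $b$, and relay it unchanged in both directions. The correlation coefficient is at least $F/(F+1)$, and we may take $Q=(F+1)d$. A sufficiently large constant $F$ gives $t_*(d)=O(d)$.

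### 6.3 Two-Dimensional Correlations

In the plane, the difficulty is to keep the noise small at every intermediate column. Uniform local averaging loses the signal as a power of distance (Jiradilok and Mossel, 2024). We instead average at all scales, in the spirit of the unpredictable paths of Benjamini et al. (1998) and Häggström and Mossel (1998). The averaging is scheduled so that only $O(\log d)$ values are stored per transverse position.

Let $q=\lceil\log_2d\rceil\ge2$. Consider registers $0,\dots,q$, each an array indexed by $j\in\mathbb Z$, and let $\mathsf S$ shift an array by one place towards larger $j$. Initially only register $q$ is *live*. A *step* does one of the following:

- nothing;
- copies a live register into an unused one, which becomes live;
- applies $\mathsf S$ to a live register;
- replaces a live register by its average with another, and frees the latter.

An *$i$-sweep* treats each live register of index greater than $i$ in turn. It copies that register into register $i$, shifts the copy $2^i$ times, and averages it back. This takes at most $3q2^i$ steps and multiplies each treated register by $(1+\mathsf S^{2^i})/2$.

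Let $\Pi_q$ be an infinite sequence of idle steps. For $i=q-1,\dots,0$, obtain $\Pi_i$ by inserting an $i$-sweep after every $3q^22^i$ steps of $\Pi_{i+1}$. Since $\Pi_{i+1}$ uses only registers above $i$, each inserted sweep treats all the registers then live.

A stretch of consecutive steps of $\Pi_0$ maps the live registers at its start to those at its end. It does so by a matrix of polynomials in $\mathsf S$, whose coefficients are nonnegative and sum to 1 in each row.

**Lemma 4.** *For a stretch of $t\le2^q$ steps, every such coefficient is at most $42q^2/(t+1)$.*

*Proof.* Suppose a stretch contains no complete $i$-sweep, where $i<q$. Let $n_l$ count its steps that belong to $\Pi_l$. Then

$$n_i\le3q^22^i+6q2^i\le6q^22^i .$$

The stretch meets at most $1+n_{l+1}/(3q^22^l)$ of the $l$-sweeps, so

$$n_l\le(1+1/q)\,n_{l+1}+3q2^l .$$

Iterating from $l=i-1$ down to $0$ gives $n_0\le e\,(6q^2+3q)2^i\le21q^22^i$.

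For a stretch of length $t\ge1$, let $k\ge0$ be the least integer with $21q^22^k\ge t$. Then $k\le q$, and the stretch contains a complete $i$-sweep for every $i<k$.

Each complete $0$-sweep multiplies all live registers by the same polynomial, so it can be factored out. Once these are removed, the complete $1$-sweeps are uninterrupted and can be factored out in turn, and so on. The matrix is therefore the product of

$$\prod_{i<k}\frac{1+\mathsf S^{2^i}}2=2^{-k}\sum_{j=0}^{2^k-1}\mathsf S^j$$

and another matrix with nonnegative coefficients summing to 1 in each row. Its coefficients are at most $2^{-k}\le21q^2/t$. The case $t=0$ is trivial. ∎

**Placement on the lattice.** We run $\Pi_0$ on successive vertical lines of $\mathbb Z^2$, called layers $n=1,2,\dots$. Entry $j$ of register $i$ is stored at height $(q+1)j+i$. Layer 1 holds only the source, as entry 0 of register $q$. Layer $n$ needs only the entries $0\le j<n$, of which there are at most $(q+1)n$.

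To pass from layer $n$ to layer $n+1$, transmit the live entries horizontally, perform the next step by vertical transmissions, and multiply all entries by $(n+1)/n$. The vertical paths for different $j$ share no edge and have length at most $q+1$. This is thus a static scheme. Its noise amounts to independent additions of variance $O(q)$ to the entries of each layer.

**Noise and signal.** Let $l\le n\le2^q$. An entry of layer $l$ contributes to a given entry of layer $n$ with coefficient $(n/l)p$. By Lemma 4, $0\le p\le42q^2/(n-l+1)$, and these $p$ sum to at most 1 over layer $l$.

Use the count of entries for $l\le n/2$, and $\sum p^2\le\max p$ for $l>n/2$. The accumulated noise variance is at most a constant times

$$q\Big[\sum_{l\le n/2}ql\,\Big(\frac nl\Big)^2\Big(\frac{q^2}n\Big)^2+\sum_{n/2<l\le n}\frac{q^2}{n-l+1}\Big]=O(q^7).$$

The coefficient of the source in any entry is at most $42q^2$. Its coefficients in the $n$ entries of register $q$ sum to $n$, so at least one of them is 1 or more.

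**Conclusion.** Run mirror copies of the scheme to the left and right of one source, each for $\lfloor d/2\rfloor$ steps. Choose a final entry with source coefficient at least 1. Translate the scheme so that the two copies of this entry lie at $a$ and $b$, adding one relay if $d$ is odd.

The two values are the same multiple of the source, plus independent noises of variance $O(q^7)$. A source variance $Fq^7$, with $F$ a large constant depending on $r$, makes their correlation coefficient exceed $r$. Every transmitted value then has variance $O(q^{11})$. Lemma 3 completes the proof of Theorem 3. ∎

## 7 Comparison Between Theory and Experiment

Equation (15) offers an explanation, within linear theory, for the observation of König et al. (1995). Nearby columns have small effective resistance, so the bound allows strong correlation with little ringing. The same correlation across a large resistance requires proportionally longer ringing. Since removing links cannot lower $R_{ab}$, the bound also tightens when columns between two sites stop taking part. This agrees in direction with the weaker synchrony that Gray et al. (1989) found for separated bars.

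These comparisons are qualitative. The precision $J_{ab}$ is defined by a paired recording, but we have not estimated cortical conductances, and real V1 may operate well below the limit. A shared thalamic or feedback signal must be counted as a further column with its own links.

For nonlinear networks we do not claim that oscillation is necessary. Theorem 1 says there that $V(k)\ge R_{ab}(\int k'C_{ab}\,d\tau)^2$. A correlogram of fixed shape must therefore take a recording time proportional to $R_{ab}$, at least, to locate to a given accuracy.

## 8 Summary and Conclusion

We have determined the greatest timing precision available to finite stationary networks with independent inputs and noisy delayed links. The main results are:

(i) Timing precision is at most the effective conductance between the recording sites. This holds for stable linear networks, and for nonlinear or spiking networks with finite memory and bounded Lipschitz outputs.

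(ii) For white-noise links with a shared budget for the two directions, the bound is sharp on every connected graph. A specially designed, nearly critical gamma resonance approaches it for all pairs at once, with vanishing lag.

(iii) In linear networks with bounded nearest-neighbor conductances, the least ringing time for a fixed gamma correlation grows linearly with distance on a chain. Along an axis of the square lattice it grows at least logarithmically and at most as a power of the logarithm.

The exponent 11 is unlikely to be optimal. Further work is needed to find the exact planar growth rate, the attainable precision for spiking links of limited rate, and how closely physiological circuits approach the bound.
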